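# The Price of Bypassing Projections in Bilevel Optimization with Coupled Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

The BLOCC algorithm of Jiang et al. solves bilevel problems with coupled constraints without projecting onto those constraints. It reduces the squared gradient norm of a penalty function to $\epsilon$ in $\tilde O(\epsilon^{-2.5})$ iterations, the product of an outer count and an inner count. We determine how far this can be improved by methods that access the constraints through values and vector–Jacobian products. We consider an unconstrained upper-level variable, a strongly convex lower level, smooth value functions and bounded multipliers, and we do not assume Lipschitz Hessians. For the parameter choices of BLOCC, the complexity is $\tilde\Theta(\epsilon^{-1.5}\min\{\sigma^{-1},\epsilon^{-1}\})$, where $\sigma^2$ is the quadratic growth modulus of the lower-level dual. Thus the exponent $2.5$ drops to $1.5$ for fixed $\sigma$, but it is optimal among guarantees that are uniform in $\sigma$. The lower bound holds for all randomized algorithms in polynomially large dimension. We also treat jointly affine constraints whose lower-level matrix has smallest singular value at least $\sigma$, with no uniform bound on the multipliers. There, coupling raises the complexity from $\tilde\Theta(\sigma^{-1}\epsilon^{-1.5})$ to $\tilde\Theta(\sigma^{-3}\epsilon^{-1.5})$.

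## 1 Introduction

In bilevel optimization (BLO) with coupled constraints (CCs), the upper-level decision changes the feasible set of the lower level. Capacity planning in networks is a typical example. The problem is

$$\min_{x\in\mathbb R^{d_x}}\phi(x):=f(x,y^*(x)),\qquad y^*(x):=\arg\min_{y\in\mathcal Y(x)}g(x,y),$$

where $\mathcal Y(x):=\{y\in\mathcal Y:g^c(x,y)\le0\}$. The function $g$ is strongly convex in $y$, each component of $g^c$ is convex in $y$, and $\mathcal Y$ is a simple convex set.

Jiang et al. [1] replace $\phi$ by a penalty function, which can be written as

$$F_\gamma(x)=\gamma\big(v_{1/\gamma}(x)-v_0(x)\big),\qquad v_\tau(x):=\min_{y\in\mathcal Y(x)}\,g(x,y)+\tau f(x,y).$$

Their algorithm BLOCC estimates $\nabla F_\gamma$ by solving two Lagrangian dual problems, so it never projects onto the constraints. With $\gamma=\Theta(\epsilon^{-0.5})$, it reaches $\|\nabla F_\gamma\|^2\le\epsilon$ in $O(\epsilon^{-1.5})$ outer steps. Each step costs $\tilde O(\epsilon^{-1})$ inner iterations under a curvature assumption on the dual, and logarithmically many for full-rank affine constraints with $\mathcal Y=\mathbb R^{d_y}$.

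Consecutive inner problems are almost identical, so warm starts or a single loop might seem able to remove most of the inner cost. This leads to our question:

*Must a method that avoids projections pay for a full dual solve at every outer step?*

Under the assumptions of Section 2.2, the answer is yes, up to logarithmic factors.

### 1.1 Main contributions

Let $L$ be the smoothness constant of $F_\gamma$. Let $B$ bound the multipliers of the problems defining $v_\tau$, and let $\sigma^2\ge0$ be the growth modulus of their duals.

**C1)** We prove that every randomized algorithm using Lagrangian gradients needs

$$\tilde\Omega\Big(\frac L\epsilon\,\min\Big\{\frac1\sigma,\frac{B\gamma}{\sqrt\epsilon}\Big\}\Big)$$

oracle calls, for the parameter ranges of Section 2.2. The hard instances have affine constraints and satisfy the linear independence constraint qualification (LICQ) and strict complementarity.

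**C2)** We show that BLOCC with a restarted inner loop matches this bound for general convex CCs, provided that $v_0$ is $O(1)$-smooth. No dual curvature is needed.

**C3)** For jointly affine CCs, we drop the assumed bounds on the smoothness of $v_0$ and on the multipliers, except for a polynomial bound at the starting point. The optimal dependence on the smallest singular value $\sigma$ is then $\sigma^{-3}$, compared with $\sigma^{-1}$ for uncoupled constraints.

| Constraints | $L$ | Dual growth | Bound in [1, 2] | This paper |
|---|---|---|---|---|
| convex in $y$ | $\Theta(\gamma)$ | fixed $\sigma>0$ | $\tilde O(\epsilon^{-2.5})$ [1] | $\tilde\Theta(\epsilon^{-1.5})$ |
| convex in $y$ | $\Theta(\gamma)$ | none | – | $\tilde\Theta(\epsilon^{-2.5})$ |
| convex in $y$ | $\Theta(1)$ | fixed $\sigma>0$ | $\tilde O(\epsilon^{-2})$ [2] | $\tilde\Theta(\epsilon^{-1})$ |
| convex in $y$ | $\Theta(1)$ | none | – | $\tilde\Theta(\epsilon^{-2})$ |
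| jointly affine | not prescribed | singular values $\ge\sigma$ | $\tilde O(\epsilon^{-1.5})$ for fixed $\sigma$ [1] | $\tilde\Theta(\sigma^{-3}\epsilon^{-1.5})$ |

*Table 1: Oracle calls needed for $\|\nabla F_\gamma\|^2\le\epsilon$ with $\gamma=\Theta(\epsilon^{-0.5})$. The first four rows take $B=\Theta(1)$. The bounds of [1, 2] hold under the assumptions of those papers.*

### 1.2 Related works

**Algorithms for constrained BLO.** The closest works are [1] and its sequel [2]. The latter reports $L=O(1)$ under additional regularity, including Lipschitz Hessians, and keeps the inner loop of [1]. Other methods target Goldstein stationarity [3] or approximate KKT points [4, 5], so their rates are not directly comparable with ours.

**Lower bounds.** Sun and Hong [7] and Liu, Lin and Xu [8] show that, for single-level problems and linear-span algorithms, the condition number of affine constraints multiplies the cost of finding stationary points. Their classes impose no bound on the multipliers, and this bound is what determines the exponent $2.5$ here. Nested chains also give product lower bounds for minimax problems [9] and unconstrained BLO [10].

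**Techniques that we borrow.** Robust zero-chains with random directions follow [6], and path-shaped constraints follow [7]. Smooth gates depending on many coordinates appear in [13], and a two-level chain with bounded gradient appears in [12]. Encoding a hard function in a scalar lower-level variable follows [11]. Lengthening a chain through an ill-conditioned lower level follows [10]. Our information argument is a linear analogue of pointer chasing [14]. The upper bound uses inexact acceleration [16] and restarts under quadratic growth [17].

## 2 Problem Class and Oracle Model

### 2.1 The challenges in proving a product lower bound

The *first challenge* is the bound on the multipliers. Sending a force through a path of $m$ constraints creates a multiplier about $m$ times as large. At the critical length $m\approx\gamma/\sqrt\epsilon$, the path can carry only a constant number of the chain's links at once. This must hold at every $x$, including points that a reasonable algorithm would never visit. We design a chain in which at most one link is open at any point.

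The *second challenge* is that the data must have $O(1)$ Lipschitz constants, although the chain has $L/\epsilon$ links and curvature $L$. We split the chain into a slowly varying part, placed in $f$, and a part of height $O(1/\gamma)$, placed in $g$.

### 2.2 The oracle and the assumptions

For $\tau\in\{0,1/\gamma\}$, define

$$\mathcal L_\tau(x,y,\mu):=g(x,y)+\tau f(x,y)+\langle\mu,g^c(x,y)\rangle,\qquad D_\tau(x,\mu):=\min_{y\in\mathcal Y}\mathcal L_\tau(x,y,\mu).$$

The multiplier $\mu_F$ of [1] is $\gamma$ times our multiplier for $\tau=1/\gamma$.

An **oracle call** at $(x,y,\mu)$ returns $f$, $\nabla f$, $g$, $\nabla g$, $g^c$ and $\nabla\langle\mu,g^c\rangle$ at $(x,y)$. This is the information used by BLOCC. Algorithms may be randomized, may query any point, and may project onto the known set $\mathcal Y$ for free.

Fix $\ell\ge3$ and $0<\alpha\le1/2$. Hidden constants, and a small constant $\epsilon_0>0$, depend only on $\ell$ and $\alpha$. The parameters satisfy

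$$\frac{2\ell}{\alpha}\le\gamma\le\frac{\epsilon_0}{\epsilon},\qquad 1\le L\le\ell\gamma,\qquad \frac1\gamma\le B\le\ell,\qquad 0\le\sigma\le\frac14. \tag{1}$$

**Assumption 1 (Data).** The maps $f,\nabla f,\nabla g,g^c,\nabla g^c$ are $\ell$-Lipschitz. The function $g$ is $\ell$-Lipschitz in $x$ and $\alpha$-strongly convex in $y$, and $g^c$ is convex in $y$. The set $\mathcal Y$ is closed and convex, and every $\mathcal Y(x)$ is nonempty. Moreover, $\|y^*(0)\|\le1$ and $F_\gamma(0)-\inf F_\gamma\le1$.

**Assumption 2 (Smooth value functions).** The function $v_0$ is $\ell$-smooth and $F_\gamma$ is $L$-smooth.

**Assumption 3 (Multipliers).** Let $\mathcal M:=\{\mu\ge0:\|\mu\|\le B\}$. For every $x$ and $\tau\in\{0,1/\gamma\}$, some $\mu^*_\tau(x)\in\mathcal M$ satisfies $D_\tau(x,\mu_\tau^*(x))=v_\tau(x)$ and

$$v_\tau(x)-D_\tau(x,\mu)\ge\tfrac{\sigma^2}{2}\|\mu-\mu^*_\tau(x)\|^2\qquad\text{for all }\mu\in\mathcal M.$$

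Assumption 2 is the smoothness that Lemmas 2 and 3 of [1] provide, with $L=O(\gamma)$. We impose it directly and do not bound the Lipschitz constant of the multipliers. Assumption 5 of [1], with modulus $C_\delta$ and radius $\delta$ in our normalization, gives quadratic growth within that radius. By concavity, it gives Assumption 3 with $\sigma^2=C_\delta\min\{1,\delta/(2B)\}$. We also allow $\sigma=0$, and then read $1/\sigma$ as $\infty$.

### 2.3 The dual gap controls the gradient error

The analysis in [1] uses curvature to approximate the multipliers. For estimating the gradient, a small dual gap is enough.

**Lemma 1.** *Under Assumptions 1–3, for all $x$, $\tau\in\{0,1/\gamma\}$ and $\mu\in\mathcal M$,*

$$\|\nabla v_\tau(x)-\nabla_xD_\tau(x,\mu)\|^2=O\big(v_\tau(x)-D_\tau(x,\mu)\big).$$

The proof is in Appendix C.

## 3 Main Results

### 3.1 The lower bound

**Theorem 1.** *Let (1) hold. There is a constant $c_0>0$ with the following property. Suppose that a randomized algorithm makes at most*

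$$c_0\,\frac L\epsilon\,\min\Big\{\frac1\sigma,\ \frac{B\gamma}{\sqrt{\epsilon\log(1/\epsilon)}}\Big\}$$

*oracle calls. Then there is a problem satisfying Assumptions 1–3, of dimension $\epsilon^{-O(1)}$, on which its output $\hat x$ has $\|\nabla F_\gamma(\hat x)\|^2>\epsilon$ with probability at least $3/4$.*

*In this problem $\mathcal Y=\mathbb R^{d_y}$, the constraints are linear and independent of $x$, and LICQ and strict complementarity hold. Moreover, $\nabla F_{\gamma'}=\nabla\phi$ for every $\gamma'\ge\gamma$.*

The proof is in Appendix B. By the last statement, the bound also applies to stationarity of the original objective $\phi$. The proof is unchanged if the oracle returns all derivatives of $f$ and $g$.

Theorem 1 also measures what projections are worth. When the constraints do not depend on $x$, projected gradient descent over the feasible set evaluates $\nabla F_\gamma$ to the required accuracy in logarithmically many steps. The total cost is then $\tilde O(L/\epsilon)$. On this subclass, with the parameters of the second row of Table 1, giving up projections multiplies the number of calls by $\tilde\Omega(\epsilon^{-1})$.

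### 3.2 A matching algorithm

**Algorithm 1 (BLOCC with a restarted inner loop).** Fix a small constant $c'>0$. Start at $x=0$ and repeat:

1. For $\tau\in\{0,1/\gamma\}$, find $\mu_\tau\in\mathcal M$ with dual gap at most $c'\epsilon/\gamma^2$ by accelerated ascent. If $1/\sigma\le B\gamma/\sqrt\epsilon$, restart the ascent every $\Theta(1/\sigma)$ steps.
2. Find $y_\tau$ within $c'\sqrt\epsilon/\gamma$ of the minimizer of $\mathcal L_\tau(x,\cdot,\mu_\tau)$ over $\mathcal Y$.
3. Set $G=\gamma\big[\nabla_x\mathcal L_{1/\gamma}(x,y_{1/\gamma},\mu_{1/\gamma})-\nabla_x\mathcal L_0(x,y_0,\mu_0)\big]$.
4. If $\|G\|\le\frac34\sqrt\epsilon$, return $x$. Otherwise replace $x$ by $x-G/L$.

**Theorem 2.** *Under (1) and Assumptions 1–3, Algorithm 1 returns a point with $\|\nabla F_\gamma\|^2\le\epsilon$. Its number of oracle calls is*

$$O\Big(\frac L\epsilon\,\min\Big\{\frac1\sigma,\frac{B\gamma}{\sqrt\epsilon}\Big\}\log^2\frac1\epsilon\Big).$$

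The proof is in Appendix C. Theorems 1 and 2 give the first four rows of Table 1.

### 3.3 Special case: jointly affine constraints and $\mathcal Y=\mathbb R^{d_y}$

Under Assumption 2, uncoupled constraints already attain the worst case. Without it, coupling has a further cost.

**Theorem 3.** *Let $2\ell/\alpha\le\gamma\le\epsilon_0/\epsilon$, $0<\sigma\le1/4$ and $B_0\ge1$. Consider problems satisfying Assumption 1 with $\mathcal Y=\mathbb R^{d_y}$ and*

$$g^c(x,y)=A_yy+A_xx-b,\qquad A_yA_y^\top\succeq\sigma^2I,\qquad\|\mu_0^*(0)\|\le B_0.$$

1. *A point with $\|\nabla F_\gamma\|^2\le\epsilon$ can be found with $O\big(\gamma\sigma^{-3}\epsilon^{-1}\log^2(B_0/(\sigma\epsilon))\big)$ calls.*
2. *If $B_0\ge(\sigma\epsilon)^{-p}$ for a sufficiently large absolute constant $p$, every randomized algorithm with success probability at least $1/2$ needs $\Omega(\gamma\sigma^{-3}\epsilon^{-1})$ calls.*
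3. *On the subclass $A_x=0$, both statements hold with $\sigma^{-1}$ in place of $\sigma^{-3}$.*

The proof is in Appendix D.

## 4 Conclusions and Future Work

Under Assumptions 1–3, the outer and inner costs of projection-free BLO multiply, and a double loop is optimal up to logarithms. The exponent $2.5$ of [1] is loose for fixed dual curvature and tight without it. The Hessians of our hard instances are not Lipschitz uniformly in $\epsilon$, and we do not control the Lipschitz constant of their multipliers. We leave open the complexity under either of these additional assumptions.

## Appendix A: Preliminaries

The letter $C$ denotes constants that may change from line to line. They never depend on the parameters in (1) or on the dimensions.

**Fact 1.** If $u$ is uniform on the unit sphere of $\mathbb R^d$ and $\|e\|=1$, then $\mathbb E\langle u,e\rangle^2=1/d$ and $\Pr(|\langle u,e\rangle|>a)\le2\exp(-da^2/2)$.

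**Fact 2 (Haar conditioning; see, e.g., [15]).** Let $Q_1,\dots,Q_m$ be independent Haar orthogonal matrices. Suppose that they are observed through products $Q_iv$ and $Q_i^\top v$, chosen adaptively with the help of independent randomness. The *known subspace* $V$ of $Q_i$ is the span of the inputs to $Q_i$ and the outputs of $Q_i^\top$ so far. Given the history, $Q_i$ is determined on $V$, and its restriction to $V^\perp$ is a uniformly random isometry onto $(Q_iV)^\perp$.

This follows by induction on the products. Each product fixes at most one new direction of one matrix. Haar invariance keeps the remaining parts uniform and independent.

**Fact 3 (Inexact acceleration [16]).** Let $D$ be concave and $O(1)$-smooth on $\mathcal M$, with a maximizer $\mu^*$. Suppose that its gradient is available with error at most $\epsilon'$. Then $k$ steps of the fast gradient method from $\mu_0$ query only points of $\mathcal M$ and give

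$$D(\mu^*)-D(\mu_k)\le C\big(\|\mu_0-\mu^*\|^2/k^2+kB\epsilon'\big).$$

## Appendix B: Proof of Theorem 1

We build a chain with $T=\Theta(L/\epsilon)$ links. Reaching link $k$ reveals a vector $a_k$. To pass the link, the algorithm must find $Q_m\cdots Q_1a_k$, where the matrices $Q_i$ are hidden in the constraints. This takes $m$ calls per link.

Fix an even $C^\infty$ function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $(-2,2)$.

### B.1 A chain with at most one open link

Let $n,M\ge1$ be integers and $T=nM$. Split $\{1,\dots,T\}$ into blocks $I_j=\{(j-1)n+1,\dots,jn\}$. Call the indices $k=jn$ *long* and set $n_k=n$ for them. Call the other indices *short* and set $n_k=1$ for them. For $a\ge1$, define

$$\Lambda_a(u)=\int_0^u(1-\chi(u'))\,\chi\Big(\frac{u'}{4a}\Big)du',\qquad\psi(u)=\int_0^u\chi\Big(\frac{u'}2\Big)du'.$$

Both functions are nondecreasing. We have $\Lambda_a=0$ on $[-1,1]$, $\Lambda_a'(u)=1$ for $2\le|u|\le4a$, and $\psi(u)=u$ on $[-2,2]$.

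For $t\in\mathbb R^T$, let $\theta_k=1-\chi(t_k/(2n_k))$. For $k\in I_j$, put

$$E_j=\theta_{jn}^2+\sum_{i<j}(1-\theta_{in})^2,\qquad e_k=E_j+\theta_k^2+\sum_{i\in I_j,\ i<k}(1-\theta_i)^2.$$

The gates are $P_j=\chi(8E_j)$, $q_k=\chi(8e_k)$ and $p_k=\chi(16e_k)$. The chain is $H=H_0+H_1$, where

$$H_0=-C_2\,n\sum_{j=1}^M\Lambda_1(t_{jn}/n),\qquad H_1=-C_1\sum_{j=1}^MP_j\sum_{k\in I_j}\Lambda_{n_k}(t_k)-\sum_{k=1}^Tp_k\psi(t_k).$$

**Lemma 2.** *For suitable absolute constants $C_1,C_2$, the following hold.*

1. *At each $t$, the gates $p_k,q_k$ vanish with all their derivatives for all but at most one $k$. Their gradients and Hessians have norm at most $C$. If $p_k\ne0$, then $q_k=1$. If $k\ge2$ and $|t_{k-1}|\le1$, then $p_k=q_k=0$.*
2. *We have $|\langle\nabla H(t),t\rangle|\le CT$, and*
$$|H_0|\le CT,\quad\|\nabla H_0\|\le C\sqrt M,\quad\|\nabla^2H_0\|\le C/n,$$
$$|H_1|\le Cn,\quad\|\nabla H_1\|\le C\sqrt n,\quad\|\nabla^2H_1\|\le C.$$
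3. *If $|t_T|\le1$, then $\|\nabla H(t)\|\ge1$.*

*Proof.* (1) The inequalities $\theta^2<1/4$ and $(1-\theta)^2<1/4$ are incompatible. Hence at most one $E_j$, and at most one $e_k$, is below $1/4$. All other gates vanish with their derivatives.

The function $E_j$ is a sum of squares of functions of distinct long coordinates. Therefore $\|\nabla E_j\|\le C\sqrt{E_j}/n$ and $\|\nabla^2E_j\|\le C/n^2$. This gives

$$\|\nabla P_j\|\le C/n,\qquad\|\nabla^2P_j\|\le C/n^2. \tag{2}$$

Each coordinate occurs in at most two squares of $e_k$, so the same argument bounds the derivatives of $p_k$ and $q_k$ by $C$. If $p_k\neq0$, then $e_k<1/8$ and $q_k=1$. If $|t_{k-1}|\le1$, then $\theta_{k-1}=0$ and $e_k\ge1$.

(2) The bounds on $H_0$ follow from separability. The sum $\sum_{k\in I_j}\Lambda_{n_k}(t_k)$ has absolute value at most $16n$, partial derivatives in $[0,1]$, and Hessian norm at most $C$. Together with (2) and part 1, this gives the bounds on $H_1$. It also gives $|\partial_kH_1|\le C$, with a constant independent of $C_2$. Finally, $|\partial_kH|\le C$ everywhere and $\partial_kH=0$ for $|t_k|\ge8n_k$. Thus $|\langle\nabla H,t\rangle|\le C\sum_kn_k\le CT$.

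(3) Choose $C_1$ to exceed by at least $1$ the absolute value of every partial derivative of $\sum_kp_k\psi(t_k)$. Then choose $C_2$ to exceed every $|\partial_kH_1|$ by at least $1$.

If some long coordinate has $2n\le|t_{jn}|\le4n$, then $\partial_{jn}H_0=-C_2$, so $\partial_{jn}H\le-1$.

Otherwise, let $j$ be the first block with $|t_{jn}|<2n$. It exists because $|t_T|\le1$. Near $t$ we have $E_j=0$ and $P_j=1$. If a short $k\in I_j$ has $2\le|t_k|\le4$, then $\partial_kH\le-1$ by the choice of $C_1$.

In the remaining case, let $k$ be the first index of $I_j$ with $|t_k|<2n_k$. Near $t$ we have $e_k=0$ and $p_k=1$, so

$$\partial_kH\le-C_1\Lambda_{n_k}'(t_k)-\psi'(t_k)\le-1.$$

The last step uses $\psi'(t_k)=1$ if $|t_k|\le2$, and $\Lambda_{n_k}'(t_k)=1$ otherwise. ∎

### B.2 The hard instance

We may assume $L\le\gamma$, since replacing $L$ by $\min\{L,\gamma\}$ shrinks the class and changes the bound by at most a factor $\ell$.

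We use small absolute constants $c_1,c\in(0,1)$. We choose $c_1$ first, then $c$, and finally $\epsilon_0$. Set

$$\delta=\frac{4\sqrt\epsilon}{c},\quad h=\frac\delta L,\quad r=\frac\delta\gamma,\quad\lambda=\frac rh\le1,\quad n=\Big\lceil\frac{L}{\gamma\delta^2}\Big\rceil,\quad M=\lceil\gamma\rceil,\quad d=\lceil\epsilon^{-12}\rceil.$$

For small $\epsilon_0$ we have $\gamma\delta^2\le1$. Hence $n\le2L/(\gamma\delta^2)$ and $L/\delta^2\le T\le4L/\delta^2$. Let $R=C_3T$, where $C_3\ge1$ is an absolute constant fixed in Lemma 4. Until Section B.4, $m$ is any integer with $2\le m\le\epsilon^{-3/2}$.

**Random data.** Draw independently Haar matrices $Q_1,\dots,Q_m\in O(d)$ and uniform unit vectors $u_k,a_k\in\mathbb R^d$ for $k\le T$. Write $a_k^{(0)}=a_k$, $a_k^{(i)}=Q_ia_k^{(i-1)}$ and $b_k=a_k^{(m)}$.

Let $\mathcal E$ be the event that all entries of all $a_k^{(i)}$, $i\ge1$, have absolute value at most $\omega:=3\sqrt{\log d/d}$. By Fact 1, $\Pr(\mathcal E^c)\le2mTd^{-3.5}$.

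**Variables.** The upper-level variable is $x=(x_1,\dots,x_T)\in(\mathbb R^d)^T$. Put $\xi=x/h$ and $t_k=\langle u_k,\xi_k\rangle$. The map $\xi\mapsto t$ has orthonormal rows. The lower-level variable is $y=(s,z)$, with $s\in\mathbb R$ and $z=(z_0,\dots,z_m)\in(\mathbb R^d)^{m+1}$.

**Constraints.** Let $\beta_0=\beta_m=\beta:=(m-1)^{-1/2}$, and let $\beta_i=1$ otherwise. Define $g^c(x,y)=Az$ by

$$(Az)_i=\beta_iz_i-\beta_{i-1}Q_iz_{i-1},\qquad i=1,\dots,m.$$

Then $\|A\|\le2$, and

$$(A^\top\mu)_0=-\beta Q_1^\top\mu_1,\qquad(A^\top\mu)_i=\mu_i-Q_{i+1}^\top\mu_{i+1}\ \ (0<i<m),\qquad(A^\top\mu)_m=\beta\mu_m. \tag{3}$$

Telescoping from $i=m$ and applying Cauchy–Schwarz gives $\|\mu_i\|\le\sqrt{2m}\,\|A^\top\mu\|$ for each $i$. Thus

$$AA^\top\succeq I/(2m^2). \tag{4}$$

**Objectives.** Let $\kappa=\chi(\|\xi\|^2/R^2)$ and $\tilde\kappa=\chi(\|\xi\|^2/(2R^2))$. Then $\tilde\kappa=1$ wherever $\kappa\ne0$, and both vanish for $\|\xi\|\ge2R$. Define

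$$\rho_k(z)=\chi\Big(\frac{\|z\|^2}{r^2}\Big)\Big[1-\chi\Big(\frac{12\langle b_k,z_m\rangle}{c_1r}\Big)\Big],$$

$$\Psi(x,z)=r\,\tilde\kappa\,\chi\Big(\frac{\|z\|^2}{r^2}\Big)\sum_kq_k\langle a_k,z_0\rangle,$$

$$\Gamma(x,z)=\delta h\,\kappa\Big[H_1(t)+\sum_kp_k\,t_k\,\chi(t_k/\lambda)\,(1-\rho_k(z))\Big].$$

The sum in $\Gamma$ cancels the slope of the open link near $t_k=0$ unless $z_m$ is correlated with $b_k$. The term $\Psi$ ensures that this correlation is present at the lower-level solution.

With $\mu^0=r\sqrt m\,\omega\,\mathbf 1\in\mathbb R^{md}$, set

$$g(x,y)=\tfrac12\|y\|^2-\langle\mu^0,Az\rangle-c_1\Psi(x,z)+c\,s\,\chi(\gamma s/3)\,\Gamma(x,z),$$

$$f(x,y)=f_1(x)+f_2(x)-s,\qquad f_1=c\,\delta h\,\kappa H_0(t),\qquad f_2=c\,\delta h\sqrt{R^2+\|\xi\|^2}.$$

Finally, write $\Phi(x)=c\,\delta h\,\kappa H_1(t)$ and $\zeta(x)=\frac{c_1r}{3}\tilde\kappa\sum_kq_k$.

**Lemma 3.** *On $\mathcal E$, the instance satisfies Assumptions 1 and 2. For every $x$ and $\tau\in[0,1/\gamma]$, the dual is $1/(3m^2)$-strongly concave. Its maximizer is strictly positive and has norm at most $6rm\sqrt{\log d}$. Moreover,*

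$$v_\tau=\tau(f_1+f_2)-\tfrac12(\tau-\Phi)^2-\tfrac32\zeta^2. \tag{5}$$

*Consequently, $\phi=f_1+f_2+\Phi$ and $F_{\gamma'}=\phi-1/(2\gamma')$ for all $\gamma'\ge\gamma$.*

*Proof.* **Regularity.** The first two derivatives of $\kappa$ in $\xi$ are bounded by $C/R$ and $C/R^2$. Since $R\ge T$, the six displayed bounds of Lemma 2(2) remain true for $\kappa H_0$ and $\kappa H_1$ as functions of $\xi$. Rescaling and using $\gamma\delta^2\le1$ gives, for $i=1,2$,

$$\|\nabla f_i\|+\|\nabla^2f_i\|\le Cc,\qquad|\Phi|\le Cc/\gamma,\qquad\|\nabla\Phi\|\le Cc,\qquad\|\nabla^2\Phi\|\le CcL. \tag{6}$$

In $\Psi$, $\zeta$ and the sum in $\Gamma$, at most one term is active at each point. Every factor varies on a length scale at least proportional to $r$. This yields the following bounds, up to constant factors.

| Function | Value | Gradient | Hessian |
|---|---|---|---|
| $\Psi$ | $r^2$ | $r$ | $1$ |
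| $\zeta/c_1$ | $r$ | $1$ | $1/r$ |
| $\Gamma-\Phi/c$ | $\delta r$ | $\delta$ | $\delta/r=\gamma$ |
| $\Gamma$ | $1/\gamma$ | $1$ | $\gamma$ |
| $s\chi(\gamma s/3)$ | $1/\gamma$ | $1$ | $\gamma$ |

The constants in the two rows involving $\Gamma$ depend on $c_1$. The others are absolute, and none depends on $c$. By the product rule, $s\chi(\gamma s/3)\Gamma$ has bounded gradient and Hessian.

Choose $c_1$, and then $c$, so that the sum of the last two terms of $g$ has gradient and Hessian of norm at most $1/2$, jointly in $(x,y)$. Then $g$ is $3/2$-smooth, $1/2$-strongly convex in $y$, and $1$-Lipschitz in $x$. For small $c$, (6) also gives the required bounds on $f$, and $|\Phi|\le1/\gamma$.

**The lower-level solution.** Fix $x$. Let $k$ be the index with $q_k\ne0$, or any index if there is none. Consider the point

$$s^*=\tau-\Phi,\qquad z_0^*=\zeta a_k,\qquad z_i^*=\zeta\beta a_k^{(i)}\ \ (0<i<m),\qquad z_m^*=\zeta b_k.$$

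It satisfies $Az^*=0$, $\|z^*\|^2=3\zeta^2<r^2$ and $|s^*|\le2/\gamma$. If $\kappa p_k\ne0$, then $\zeta=c_1r/3$, so $\rho_k=1$ near $z^*$. Therefore $c\Gamma(x,\cdot)=\Phi(x)$ near $z^*$ in all cases. For $y$ near $(s^*,z^*)$, we obtain

$$g+\tau f=\tfrac12\|y\|^2-\langle\mu^0,Az\rangle-3\zeta\langle a_k,z_0\rangle+(\Phi-\tau)s+\tau(f_1+f_2). \tag{7}$$

Let $\nu_i=-\zeta\beta(2m-1-i)\,a_k^{(i)}$ for $i=1,\dots,m$. Substitution in (3) gives

$$z^*+A^\top\nu=(3\zeta a_k,0,\dots,0).$$

Hence the Lagrangian with multiplier $\mu^*=\mu^0+\nu$ is stationary at $(s^*,z^*)$.

On $\mathcal E$, each entry of $\nu$ has absolute value at most $2\zeta\sqrt m\,\omega<r\sqrt m\,\omega$. So $0<\mu^*<2\mu^0$ entrywise, and $\|\mu^*\|\le2\|\mu^0\|=6rm\sqrt{\log d}$. The KKT conditions hold, and they are sufficient by convexity. Evaluating (7) gives (5). The formula for $F_{\gamma'}$ follows from (5), and the formula for $\phi$ follows from $s^*=-\Phi$ at $\tau=0$.

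**The remaining conditions.** By (5), (6) and the table, $\|\nabla^2v_0\|\le C(c^2+c_1^2)\le1$ and $\|\nabla^2F_\gamma\|\le CcL\le L$. Since $f_2$ is minimized at $0$, the initial gap is at most $Cc\,\delta hT\le Cc\le1$. Since $\Phi(0)=0$, we have $\|y^*(0)\|\le r\le1$.

Finally, $D_\tau(x,\mu)$ is minus the conjugate of a $3/2$-smooth convex function, evaluated at $(0,-A^\top\mu)$. That conjugate is $2/3$-strongly convex, so (4) gives the strong concavity. ∎

**Lemma 4.** *On $\mathcal E$, if $\|\xi\|\ge R$ or $|t_T|\le1$, then $\|\nabla F_\gamma(x)\|^2\ge4\epsilon$.*

*Proof.* Let $W(\xi)=\kappa H(t)$. By Lemma 2(2) and $|\langle\nabla\kappa,\xi\rangle|\le C$, we have $|\langle\nabla W,\xi\rangle|\le C'T$, with $C'\ge1$ independent of $R$. Take $C_3=8C'$. Then

$$\frac{\|\nabla F_\gamma(x)\|^2}{c^2\delta^2}=\Big\|\nabla W+\frac{\xi}{\sqrt{R^2+\|\xi\|^2}}\Big\|^2\ge\|\nabla W\|^2+\frac{\|\xi\|^2}{R^2+\|\xi\|^2}-\frac14.$$

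If $\|\xi\|\ge R$, the middle term is at least $1/2$. Otherwise $\|\nabla W\|=\|\nabla H(t)\|\ge1$ by Lemma 2(3). The claim follows from $c^2\delta^2=16\epsilon$. ∎

### B.3 Each link costs $m$ calls

**Lemma 5.** *Run any algorithm for $mT$ calls on the random instance. With probability at least $3/4$, the event $\mathcal E$ holds and the output satisfies $\|\xi\|\ge R$ or $|t_T|\le1$.*

*Proof.* Condition on the algorithm's random seed.

**Truncated instances.** The *$k$-th truncation* replaces $u_i,b_i$ for $i\ge k$, and $a_i$ for $i>k$, by zero in the formulas for $f$ and $g$. It leaves $A$ unchanged. Call a query *$k$-blind* if $\|\xi\|>2R$, or if both of the following hold:

- (a) $|t_i|<\lambda$ for all $i\ge k$;
- (b) $\|z\|>2r$ or $|\langle b_k,z_m\rangle|<c_1r/12$.

We claim that the instance and its $k$-th truncation agree near every $k$-blind query. If $\|\xi\|>2R$, all terms containing the replaced vectors vanish.

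Otherwise, (a) shows that truncation does not change $H_0$, the gates, or any $\Lambda_{n_i}(t_i)$. By Lemma 2(1), $p_i=q_i=0$ for $i>k$. The only remaining term that involves a replaced vector is

$$p_k\big[-\psi(t_k)+t_k\chi(t_k/\lambda)(1-\rho_k)\big]=-p_kt_k\rho_k.$$

It vanishes in the true instance by (b), and it vanishes in the truncation because $t_k=0$ there. Blindness is an open condition, so the claim follows.

**The ideal run.** Split the calls into $T$ stages of $m$ rounds. In the *ideal run*, answer stage $k$ with the $k$-th truncation. If every stage-$k$ query of the ideal run is $k$-blind, then the real and ideal runs coincide, by induction on the calls. We now bound probabilities in the ideal run.

A stage-$k$ query is independent of $u_i$ for $i\ge k$. By Fact 1 and Markov's inequality, it has $\|\xi\|\le2R$ and violates (a) with probability at most $4TR^2/(\lambda^2d)$. The output is independent of $u_T$, so it has $\|\xi\|<R$ and $|t_T|>1$ with probability at most $R^2/d$.

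**Condition (b).** Consider a simulator that sees the $Q_i$ only through products. It first computes every $Q_i^\top\mathbf 1$. In each round it computes $Q_iz_{i-1}$ and $Q_i^\top\mu_i$ for all $i$, where $(z,\mu)$ comes from the query. In round $i$ of stage $k$, it also computes $a_k^{(i)}=Q_ia_k^{(i-1)}$.

The simulator therefore knows $b_k$ when stage $k+1$ begins, and it can produce all ideal answers. It makes at most $J:=3mT$ products with each matrix. For small $\epsilon_0$, we have $J\le d/2$.

Fix a query in stage $k$, and let $\hat z=z_m/\|z_m\|$, with $\hat z=0$ if $z_m=0$. This vector is determined before any product of round $m$ is computed. For $i\le m$, let $V_i$ be the known subspace of $Q_i$ at the start of round $i$ of this stage. Let $V_{m+1}=\operatorname{span}(\hat z)$, and set

$$\pi_i=\big(\mathbb E\|\operatorname{Proj}_{V_{i+1}}a_k^{(i)}\|^2\big)^{1/2},\qquad i=0,\dots,m.$$

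The vector $a_k$ is not used before stage $k$, so it is independent of $V_1$. Thus $\pi_0\le\sqrt{J/d}$.

All inputs of round $i$ are fixed at its start, so its products can be computed in any order. Compute first those with $Q_{i+1}$, if $i<m$, and next $Q_ia_k^{(i-1)}$. Just before the latter product, $V_{i+1}$ is determined and the known subspace of $Q_i$ is still $V_i$. By Fact 2,

$$a_k^{(i)}=Q_i\operatorname{Proj}_{V_i}a_k^{(i-1)}+\eta_i,$$

where $\eta_i$ is conditionally uniform on a centered sphere of radius at most $1$ in a subspace of dimension at least $d-J$. Since $\dim V_{i+1}\le J$, Minkowski's inequality gives $\pi_i\le\pi_{i-1}+\sqrt{J/(d-J)}$. Therefore

$$\mathbb E\langle\hat z,b_k\rangle^2=\pi_m^2\le2(m+1)^2J/d.$$

A violation of (b) implies $|\langle\hat z,b_k\rangle|\ge c_1/24$. Its probability is thus at most $Cm^2J/d$.

**Union bound.** We have $T\le4\epsilon^{-2}$, $m\le\epsilon^{-3/2}$ and $\lambda\ge\epsilon$. Summing over the $mT$ queries, the output and $\mathcal E^c$, the total failure probability is at most

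$$\frac{C}{d}\Big(\frac{mT^4}{\lambda^2}+m^4T^2\Big)\le C\epsilon^{1/2}\le\frac14$$

for small $\epsilon_0$. ∎

### B.4 Completing the proof

Choose

$$m=\Big\lfloor\min\Big\{\frac1{2\sigma},\ \frac{B}{6r\sqrt{\log d}}\Big\}\Big\rfloor.$$

By (1), $1/\delta\le B/r\le\ell\gamma/\delta$. Hence $2\le m\le\epsilon^{-3/2}$ for small $\epsilon_0$.

By Lemma 3, every instance in $\mathcal E$ satisfies Assumptions 1–3 and strict complementarity. LICQ follows from (4). By Lemmas 4 and 5 and averaging, for each algorithm making at most $mT$ calls, some instance in $\mathcal E$ makes it fail with probability at least $3/4$. Since $T\ge c^2L/(16\epsilon)$ and $B/r=cB\gamma/(4\sqrt\epsilon)$, this proves Theorem 1. ∎

## Appendix C: Proofs of Lemma 1 and Theorem 2

For $\mu\in\mathcal M$, the Lagrangian is $O(1)$-smooth in $(x,y)$ and $\alpha/2$-strongly convex in $y$. Its minimizer $\bar y_\tau(x,\mu)$ over $\mathcal Y$ is therefore $O(1)$-Lipschitz in $(x,\mu)$. By Danskin's theorem,

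$$\nabla_xD_\tau=\nabla_x\mathcal L_\tau(x,\bar y_\tau,\mu),\qquad\nabla_\mu D_\tau=g^c(x,\bar y_\tau),$$

and both gradients are $O(1)$-Lipschitz.

**Proof of Lemma 1.** The function $v_{1/\gamma}=v_0+F_\gamma/\gamma$ is $2\ell$-smooth. Hence, for both values of $\tau$, the function $U=v_\tau-D_\tau(\cdot,\mu)$ is $C$-smooth on $\mathbb R^{d_x}$. It is nonnegative by weak duality. Thus

$$0\le U\big(x-\nabla U(x)/C\big)\le U(x)-\|\nabla U(x)\|^2/(2C).\qquad∎$$

**Proof of Theorem 2.** *Outer loop.* For small $c'$, Lemma 1 gives $\|G-\nabla F_\gamma(x)\|\le\sqrt\epsilon/4$. So the returned point has $\|\nabla F_\gamma\|^2\le\epsilon$. If the algorithm does not stop, the error is at most $\|G\|/3$, and smoothness gives

$$F_\gamma(x-G/L)\le F_\gamma(x)-\frac{\|G\|^2}{6L}\le F_\gamma(x)-\frac{3\epsilon}{32L}.$$

There are therefore at most $11L/\epsilon$ steps. The first inequality and the initial gap also bound each step length by $\sqrt6$. All iterates thus satisfy $\|x\|=O(L/\epsilon)$.

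*Primal loop.* We have $\bar y_0(0,\mu_0^*(0))=y^*(0)$. Since $f$ is Lipschitz, $\|\bar y_{1/\gamma}-\bar y_0\|=O(1/\gamma)$. Hence $\|\bar y_\tau(x,\mu)\|=O(1+\|x\|)$. Projected gradient descent from $\operatorname{Proj}_{\mathcal Y}(0)$ converges linearly. It computes $\bar y_\tau$, and therefore $\nabla_\mu D_\tau$, to any accuracy $\epsilon'=\epsilon^{O(1)}$ in $O(\log(1/\epsilon))$ calls.

*Dual loop.* Let $\eta=c'\epsilon/\gamma^2$, and choose $\epsilon'$ so that the error term in Fact 3 is at most $\eta/4$. Without restarts, $k=O(B/\sqrt\eta)=O(B\gamma/\sqrt\epsilon)$ steps give a gap at most $\eta$.

With restarts, use epochs of $k=\lceil C/\sigma\rceil$ steps. The gap after the first epoch is $O(B^2+\eta)$. By Assumption 3 and Fact 3, each later epoch turns a gap $\Delta$ into at most $\Delta/2+\eta/4$. So $O(\log(1/\epsilon))$ epochs suffice. Multiplying the three counts proves the theorem. ∎

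## Appendix D: Proof of Theorem 3

### D.1 Upper bounds

Fix $\tau$, and compare the KKT points at two values of $x$. Subtracting the stationarity conditions gives

$$\sigma\|\Delta\mu\|\le\|A_y^\top\Delta\mu\|\le C(\|\Delta x\|+\|\Delta y\|).$$

Feasibility and complementarity give $\langle\Delta\mu,A_y\Delta y+A_x\Delta x\rangle\ge0$. Combining this with stationarity and strong convexity yields

$$\tfrac\alpha2\|\Delta y\|^2\le\|A_x\|\,\|\Delta\mu\|\,\|\Delta x\|+C\|\Delta x\|\,\|\Delta y\|.$$

Thus $\|\Delta y\|\le C\|\Delta x\|/\sigma$ and $\|\Delta\mu\|\le C\|\Delta x\|/\sigma^2$.

The dual is $\Omega(\sigma^2)$-strongly concave, by the conjugacy argument in Lemma 3. By Danskin's theorem, $\nabla v_\tau=\nabla_x(g+\tau f)+A_x^\top\mu_\tau^*$, which is $O(\sigma^{-2})$-Lipschitz. So we may take $L=O(\gamma\sigma^{-2})$. If $A_x=0$, the same inequalities give $\|\Delta y\|\le C\|\Delta x\|$ and $L=O(\gamma)$.

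At $x=0$, the solutions for the two values of $\tau$ differ by $O(1/\gamma)$. By stationarity, their multipliers differ by $O(1/\sigma)$. On the ball $\|x\|=O(L/\epsilon)$, all optimal multipliers are therefore bounded by $B_0+(\sigma\epsilon)^{-O(1)}$.

Run Algorithm 1 with this radius for $\mathcal M$, always using restarts. The constraints are affine, so the smoothness of the Lagrangian in $(x,y)$ does not depend on the radius. Lemma 1 now holds with constant $O(\sigma^{-2})$, so we use the target gap $c'\sigma^2\epsilon/\gamma^2$. These changes affect only the logarithms in Appendix C. The number of calls is $O\big(L\epsilon^{-1}\sigma^{-1}\log^2(B_0/(\sigma\epsilon))\big)$, as claimed.

### D.2 Lower bounds

For $A_x=0$, use the instance of Appendix B with $L=\gamma$ and $m=\lfloor1/(2\sigma)\rfloor$. The restriction $m\le\epsilon^{-3/2}$ served only to fix the dimension, so we drop it and take $d=\lceil(\sigma\epsilon)^{-12}\rceil$. The union bound of Lemma 5 still holds. By (4), the singular values are at least $\sigma$, and by Lemma 3 the multipliers are at most $(\sigma\epsilon)^{-O(1)}$. The lower bound is $mT=\Omega(\gamma\sigma^{-1}\epsilon^{-1})$.

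For the coupled case, let $(\bar f,\bar g,A)$ be the instance of Appendix B for accuracy $\bar\epsilon=\sigma^2\epsilon$, with $L=\gamma$ and $m=\lfloor1/(2\sigma)\rfloor$. Denote its value functions by $\bar v_\tau$ and its penalty function by $\bar F_\gamma$. Reaching $\|\nabla\bar F_\gamma\|^2\le\bar\epsilon$ requires $mT=\Omega(\gamma\sigma^{-3}\epsilon^{-1})$ calls.

We move its upper-level variable to the lower level and call it $w$. With $R'=2Rh+1$, define

$$f(x,w,y)=f_1(w)+f_2(x/\sigma)-s,$$

$$g(x,w,y)=\tfrac12\|w\|^2+R'\langle\mathbf 1,w\rangle+\bar g(w,y),\qquad g^c(x,w,y)=(x-\sigma w,\ Az).$$

**Regularity.** The nonquadratic part of $\bar g$ has joint Hessian of norm at most $1/2$. So $g$ is $3/2$-smooth and $1/2$-strongly convex in $(w,y)$. The function $f_2(x/\sigma)$ has gradient norm at most $c\delta/\sigma=4\sqrt\epsilon$. Since $R\ge\gamma/\delta^2$, its Hessian norm is at most $c\gamma/(R\sigma^2)\le16\epsilon/c\le1$. The constraint map is $2$-Lipschitz, and its lower-level matrix has singular values at least $\sigma$.

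**The penalty function.** Minimize $g+\tau f$ over $y$, and drop the term $\tau f_2(x/\sigma)$. What remains is the convex problem

$$\min_{w\ge x/\sigma}\ \tfrac12\|w\|^2+R'\langle\mathbf 1,w\rangle+U_\tau(w),\qquad U_\tau:=\bar v_\tau-\tau f_2.$$

By (5) and the bounds in Lemma 3, $\|\nabla U_\tau\|\le1$, and $U_\tau$ is constant outside the ball $\|w\|\le2Rh$.

We claim that the solution is the entrywise maximum $w^*=\max\{x/\sigma,-R'\mathbf 1\}$, for every $\tau\in[0,1/\gamma]$. If $w^*$ lies in the ball, then $w^*=x/\sigma$, and the gradient $w^*+R'\mathbf 1+\nabla U_\tau(w^*)$ is nonnegative. Otherwise, the gradient is $w^*+R'\mathbf 1\ge0$, and it vanishes in the inactive coordinates. In both cases $w^*$ is optimal.

If $w^*\ne x/\sigma$, then both points lie outside the ball, where $f_1=\Phi=0$. Hence, for every $x$,

$$F_\gamma(x)=f_1(w^*)+\Phi(w^*)+f_2(x/\sigma)-\frac1{2\gamma}=\bar F_\gamma(x/\sigma).$$

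The initial gap is unchanged, and $w^*=0$ at $x=0$. So Assumption 1 holds. The multiplier at $x=0$ has norm at most $(R'\sqrt{Td}+1)/\sigma+2\|\mu^0\|=(\sigma\epsilon)^{-O(1)}$.

**The reduction.** The function $f_2$ contains no random data, so one call to the original oracle simulates one call to the new oracle. Moreover, $\|\nabla F_\gamma(x)\|^2\le\epsilon$ holds exactly when $\|\nabla\bar F_\gamma(x/\sigma)\|^2\le\bar\epsilon$. The lower bound $\Omega(\gamma\sigma^{-3}\epsilon^{-1})$ therefore carries over to the new problem. ∎
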